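# Efficient Co-Training When the Views Share More Than the Label

Claude

*Autonomous unpublished manuscript*

Co-training uses unlabeled examples that contain two views of the same object. Balcan and Blum showed that if the views are independent given the label, then a linear separator can be learned in polynomial time from one labeled example. This assumption leaves only one way to classify the data, although their semi-supervised model was designed to allow many. We ask whether efficient co-training survives when the views are i.i.d. only given a *hidden state*, such as a topic, that takes $k$ values and determines the label.

We show that it does. Linear separators in $R^d$ can be learned to error $\epsilon$ from $\tilde O(k^2/\epsilon)$ labeled examples, with time and unlabeled data polynomial in $d$, $k$ and $1/\epsilon$. The number of labels does not depend on the dimension, and $\Omega(k/\epsilon)$ labels are necessary. We need no margin and no assumption on the distributions of the individual states. The result extends to any number of classes, and to hidden states with arbitrarily many values when the canonical correlations between the views decay.

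Additional Key Words and Phrases: Semi-Supervised Learning, Co-Training, Contrastive Learning, Latent Classes, Efficient Learning Algorithms.

## 1. INTRODUCTION

In co-training [Blum and Mitchell 1998], an example is a pair $\langle x_1,x_2\rangle$ whose halves are believed to have the same label. Unlabeled pairs can then rule out hypotheses that often split a pair. Exploiting this efficiently is harder, since finding a linear separator that fits the labels and splits no pair is NP-hard. The main algorithm of [Balcan and Blum 2010] avoids this difficulty by assuming *independence given the label*.

The same paper criticizes generative models for admitting only one natural classification of a distribution, and asks for a theory with many "plausible distinctions". Yet independence given the label is open to the same criticism. As the proof of its Theorem 15 shows, the only compatible functions are then the target, its complement, and the two constants.

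Consider the paper's word-sense example, in which the views are two occurrences of a word in one document. They share the topic of the document as well as the sense of the word. With $k$ topics there can be $2^k$ compatible classifications, and labeled data is needed to choose among them. This suggests our question:

> *If the views are independent given one of $k$ hidden states, can linear separators be learned in time polynomial in both $d$ and $k$, from a number of labels that does not depend on $d$?*

### 1.1 Our Contribution

We answer this question affirmatively for views that are generated in the same way, as in the word-sense example.

The obvious approaches fail. The hidden states cannot in general be recovered: if a class with exponentially large support is split at random into two states, polynomially many pairs will not reveal the split. Projecting onto the top canonical directions destroys separability: for $k=2$ this gives Fisher's discriminant, which can err on a constant fraction of separable data. Finally, all correlations with the target are determined by $k$ unknown numbers, so one might simulate a Statistical Query algorithm. But such algorithms need accuracy $1/\mathrm{poly}(d)$. Estimating the $k$ numbers this well takes $\mathrm{poly}(d)$ labels, and guessing them takes time $d^{\Omega(k)}$.

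Our algorithm assigns all high-accuracy work to the unlabeled data. It maintains an embedding of the examples, and uses labels only for a rough linear regression on this embedding. We show that whenever the regression certifies that a large region is still a mixture of two classes, the embedding must have a defect that unlabeled data alone can find and repair.

### 1.2 Summary of Main Results

Our main result (Theorem 3) learns $K$ pairwise linearly separable classes in polynomial time from $\tilde O(K^2k^2/\epsilon)$ labels. Here $k$ can be the number of hidden states. More generally, it can be any number such that the canonical correlations after the $k$-th sum to at most a small constant times $\epsilon^2/K^2$. This tolerance is also independent of the dimension.

For two classes and $k$ states, the optimal number of labels is $\Theta(k/\epsilon)$. We attain it in time $2^{\tilde O(k^2/\epsilon)}\mathrm{poly}(d)$ (Corollary 9). For fully polynomial algorithms, a gap of $\tilde O(k)$ remains.

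### 1.3 Structure of this Paper

Section 2 describes the setting, and Section 3 determines its sample complexity. Section 4 gives the algorithm and its analysis. We discuss earlier work, including the sources of our techniques, in Section 5, and open problems in Section 6.

## 2. A FORMAL FRAMEWORK

Let $X\subset R^d$ be finite, for instance the points with $b$-bit coordinates. None of our bounds depends on $|X|$. Unlabeled examples are pairs $\langle x_1,x_2\rangle$ drawn from a distribution $D$.

**DEFINITION 1.** *$D$ satisfies* independence given a hidden state *if there are a random variable $z$ and distributions $P_z$ on $X$ such that, given $z$, the views are drawn independently from $P_z$. If $z$ takes at most $k$ values, we say that $D$ has $k$ states.*

The two views have the same marginal, whose support we take to be $X$. Expectations of functions on $X$ refer to this marginal.

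The target is a function $c^*:X\to\{1,\dots,K\}$, and a labeled example is a single view together with its label. Following [Balcan and Blum 2010], write $err(h)=\Pr[h(x)\ne c^*(x)]$ and $err_{unl}(h)=\Pr[h(x_1)\ne h(x_2)]$. We assume throughout that:

- $D$ satisfies Definition 1;
- the target is fully compatible, that is, $err_{unl}(c^*)=0$;
- every two classes are strictly separated by some affine hyperplane.

Hypotheses may be any functions that can be evaluated in polynomial time. Arithmetic operations, square roots and Gaussian draws have unit cost. Logarithms are natural.

To measure the dependence between the views, define the operator
$$(T\phi)(x)=\mathbf E[\phi(x_2)\mid x_1=x].$$
We have $\mathbf E[\phi\cdot T\psi]=\mathbf E[\phi(x_1)\psi(x_2)]=\mathbf E_z[\mathbf E_{P_z}\phi\cdot\mathbf E_{P_z}\psi]$, so $T$ is positive semidefinite. Its eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ are the *canonical correlations* of $D$. If $D$ has $k$ states, then $\lambda_i=0$ for $i>k$.

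**Example 1.** Taking $z$ to be the label gives independence given the label, with $k=K$. For $K=2$ this is the setting of Theorems 18 and 19 of [Balcan and Blum 2010]. For larger $K$ it covers all targets of the form $\arg\max_j(w_j\cdot x+\theta_j)$.

**Example 2.** In the latent class model of contrastive learning [Arora et al. 2019], a similar pair consists of two draws from one of $k$ latent classes. Our targets are the linearly separable groupings of these classes. Latent classes within a group may overlap arbitrarily.

**Example 3.** The state may be an entire document or image, and the views two random excerpts of it. The number of states is then enormous, but the $\lambda_i$ may still decay quickly.

## 3. SAMPLE COMPLEXITY

We first set a benchmark by adapting the greedy cover argument of [Balcan and Blum 2010, Theorem 13].

**THEOREM 2.** *Suppose $K=2$ and $D$ has $k$ states. Given a list $H$ containing a hypothesis of error at most $\epsilon$, we can with probability $1-\delta$ find one of error $O(\epsilon)$ using $O((k+\log\frac1\delta)/\epsilon)$ labels. The time and the number of unlabeled examples are $\mathrm{poly}(|H|,k,1/\epsilon,\log\frac1\delta)$.*

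PROOF. For a hypothesis $h$, let $p_z=\Pr_{P_z}[h=1]$. Then
$$err_{unl}(h)=\mathbf E_z[2p_z(1-p_z)]\ge\mathbf E_z\min(p_z,1-p_z).$$
So if two hypotheses have the same majority label on every state, their distance is at most the sum of their unlabeled error rates.

Estimate all unlabeled error rates and pairwise distances to within $\epsilon$. Discard the hypotheses whose estimated unlabeled error rate exceeds $3\epsilon$. The good hypothesis survives, and all survivors have $err_{unl}\le4\epsilon$. Choose a maximal set of survivors at pairwise estimated distance more than $9\epsilon$. They have distinct majority labelings, so there are at most $2^k$ of them, and one has error at most $11\epsilon$. By Chernoff bounds, the one with the least empirical error has error $O(\epsilon)$. □

**Interpretation:** Taking $H$ to be an $\epsilon$-cover of all linear separators, $O(k/\epsilon)$ labels suffice if we allow time exponential in $d$. This is optimal for $d\ge k\ge2$. Indeed, let the states be point masses on $k$ affinely independent points. The $\Omega(k/\epsilon)$ bound of [Ehrenfeucht et al. 1989] holds for one fixed distribution on these points, so unlabeled data cannot help.

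## 4. ALGORITHMIC RESULTS

**THEOREM 3.** *There are a constant $c_0>0$ and an algorithm with the following guarantee. Let $k\ge1$, $K\ge2$ and $\epsilon,\delta\in(0,1/2)$ be given, and suppose that*
$$\sum_{i>k}\lambda_i\le c_0\,\epsilon^2/K^2.$$
*Then with probability $1-\delta$ the algorithm outputs a hypothesis of error at most $\epsilon$. It uses*
$$m_l=O\!\left(\frac{K^2k^2}{\epsilon}\,\log^2\frac{Kk}{\epsilon}\,\log\frac1\delta\right)$$
*labeled examples, and its time and number of unlabeled examples are $\mathrm{poly}(d,k,K,1/\epsilon,\log\frac1\delta)$.*

**Interpretation:** The condition always holds if $D$ has $k$ states. In Example 1, we obtain multiclass co-training in time polynomial in both the dimension and the number of classes. In Example 3, if $\lambda_i\le i^{-a}$ for a constant $a>1$, then $\mathrm{poly}(K/\epsilon)$ labels suffice. An injective feature map does not change the $\lambda_i$, so the same label bound holds for polynomial separators of any constant degree.

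We will first obtain error $O(\epsilon)$ with probability $0.9$, and rescale at the end.

### 4.1 A simple case

We begin with the idea for two classes, labeled $\pm1$. Let $\ell$ be the affine function defining the target, and let $q$ be a real-valued predictor. If $|q|\le1-\eta$ throughout a region $R$, then
$$\mathbf E[1_R\,\ell\,(c^*-q)]\ge\eta\,\mathbf E[1_R|\ell|].$$
So the residual of $q$ correlates with an affine function on $R$.

The correlation may be as small as $1/\mathrm{poly}(d)$, which a few labels cannot detect. However, our $q$ will be an unknown linear function of a known embedding $f$, and $c^*$ will be essentially the same linear function of an ideal embedding $A$. Hence $A-f$ also correlates with an affine function on $R$. We will see that unlabeled data can detect this. Labels are needed only to locate $R$, and for that it is enough to know $q$ to within about $\eta$.

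### 4.2 An oracle from unlabeled data

Let $e_i$ be orthonormal eigenfunctions of $T$, and put $\alpha(x)=(\sqrt{\lambda_i}\,e_i(x))_i$. Then
$$\langle\mathbf E[\phi\alpha],\alpha(x)\rangle=(T\phi)(x),\qquad \langle\mathbf E[\phi\alpha],\mathbf E[\psi\alpha]\rangle=\mathbf E[\phi(x_1)\psi(x_2)].\tag{1}$$
Also $\mathbf E\|\alpha\|^2=\sum_i\lambda_i\le\kappa$, where $\kappa=k+1$.

Let $y(x)\in\{0,1\}^K$ be the indicator vector of $c^*(x)$. Compatibility gives $Ty_j=y_j$. By (1), the matrix $\Theta_0=\mathbf E[y\alpha^\top]$ therefore satisfies $\Theta_0\alpha=y$ and $\|\Theta_0\|_F=1$.

Let $\Xi$ be a $p\times|X|$ matrix of independent $N(0,1/p)$ entries, and define
$$A(x)=\Xi\,\alpha(x),\qquad\Theta^*=\Theta_0\,\Xi^\top,\qquad\nu=\sqrt{200\kappa/p}.$$
The algorithm never computes $\Xi$, $A$ or $\Theta^*$.

**LEMMA 4.** *Fix $\rho>0$. With probability at least $0.96$, the matrix $\Xi$ is* good, *meaning that*
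$$\|\Theta^*\|_F\le10,\qquad\mathbf E\|A\|^2\le100\kappa,\qquad\mathbf E\|\Theta^*A-y\|^2\le\nu^2,$$
$$\log\det(I+\rho\,\mathbf E[AA^\top])\le100\sum_i\log(1+\rho\lambda_i).$$

PROOF. For fixed $v,v'$, the product $\langle\Xi v,\Xi v'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2\|v\|^2\|v'\|^2/p$. So $\|\Theta^*\|_F^2$, $\mathbf E\|A\|^2$ and $\mathbf E\|\Theta^*A-y\|^2$ have means at most $1$, $\kappa$ and $2\kappa/p$.

With $\Lambda=\mathrm{diag}(\lambda_i)$, the last quantity equals $\log\det(I+\rho\Lambda^{1/2}\Xi^\top\Xi\Lambda^{1/2})$. By concavity its mean is at most $\log\det(I+\rho\Lambda)$. Now apply Markov's inequality four times. □

The *ideal oracle* with noise $\sigma\le1$ draws $\Xi$ once. It answers each query $\phi:X\to[-1,1]$ with $\mathbf E[\phi A]+\sigma\zeta$, where $\zeta\sim N(0,I_p/p)$ is fresh. These answers form a Gaussian process whose covariance, by (1), can be estimated from unlabeled pairs. This gives the following.

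**LEMMA 5.** *Consider a procedure that makes at most $Q$ adaptive queries to the ideal oracle, and whose other inputs are independent of the oracle's randomness. Its queries can be answered using $\mathrm{poly}(Q,p,\kappa,1/\sigma)$ unlabeled examples, query evaluations and operations, so that the distribution of its output changes by at most $0.01$ in total variation.*

PROOF. See Appendix B. □

From now on we work with the ideal oracle and a fixed good $\Xi$.

### 4.3 The algorithm

For a large absolute constant $C$, set
$$L=Ck\log\frac{Kk}\epsilon,\qquad\beta^2=10300L,\qquad m=\Big\lceil\frac{K^2\beta^2L}{\epsilon}\Big\rceil,$$
$$\rho=\frac m{\epsilon L},\qquad B^2=\frac{400\kappa}\epsilon,\qquad\eta=\frac\epsilon K.$$
The remaining parameters are sufficiently large polynomials in $d,k,K,1/\epsilon$, chosen in this order: the dimension $p$, an inverse tolerance $1/\tau$, sample sizes $n_1$ and $n_2$, and finally $n_3$ and $1/\sigma$.

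The algorithm maintains an embedding $f:X\to R^p$, a $K\times p$ matrix $\Theta$ and a $p\times p$ matrix $V$. Initially $f=0$, $\Theta=0$ and $V=LI$. These determine scores, a confidence width and a hypothesis:
$$\hat q(x)=\Theta f(x),\qquad s(x)=\beta\sqrt{f(x)^\top V^{-1}f(x)},\qquad h(x)=\arg\max_j\hat q_j(x).$$

Class $j$ is *present* at $x$ if $\hat q_j(x)>2s(x)+\eta$. For $i\ne j$, let $R_{ij}$ be the set where both $i$ and $j$ are present. A point $x$ is *regular* if it lies in no $R_{ij}$ and $\|f(x)\|\le B$. Define the functions
$$u=3Ks+\epsilon,\qquad\omega=\frac{1[\text{regular}]}{u},\qquad a=\omega f^\top V^{-1}f,\qquad g=\frac a{1+a}.$$

We use two kinds of tests, both with values in $[-1,1]$.

*Regression tests.* For $l\le p$ and $j\le K$, these are
$$\frac\epsilon B\,\omega f_l,\qquad\frac\epsilon B\,\omega gf_l,\qquad\epsilon\,\omega g,\qquad b_j=1[\text{regular},\ u\le1,\ h\ne j].$$

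*Separation tests.* For each pair $\{i,j\}$, draw $n_1$ unlabeled points. If any lie in $R_{ij}$, apply Lemma 11 (Appendix A) to those that do. This gives a normalizing map $x\mapsto\tilde x$ with $\|\tilde x\|\le1$, which we set to zero outside $R_{ij}$. On $R_{ij}$ put $F=\beta V^{-1/2}f/\hat q_i$, so that $\|F\|=s/\hat q_i\le1/2$. Define
$$\mathcal K_i(x,x')=\frac{\eta^2}{4\,\hat q_i(x)\,\hat q_i(x')}\cdot\frac{\langle\tilde x,\tilde x'\rangle+\langle\tilde x,\tilde x'\rangle^2}{1-2\langle F(x),F(x')\rangle}$$
for $x,x'\in R_{ij}$, and $\mathcal K_i=0$ elsewhere. Define $\mathcal K_j$ in the same way, with the same normalizing map. Draw $n_2$ further unlabeled points $x_0$, and use the functions $\mathcal K_i(x_0,\cdot)$ and $\mathcal K_j(x_0,\cdot)$ as tests.

The *residual* of a function $\phi$ is $r(\phi)=\mathbf E[\phi\,(A-f)]$. For a test $\phi$, we compute an estimate $\hat r(\phi)$ by querying the oracle and subtracting the mean of $\phi f$ over $n_3$ fresh unlabeled points.

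For $t=1,\dots,m$, the algorithm does the following.

1. **Audit.** Build the tests for the current $(f,\Theta,V)$ and estimate their residuals. Call this a *pass*. If some test has $\|\hat r(\phi)\|\ge3\tau/4$, choose one, make the *repair* $f\leftarrow f+\phi\,\hat r(\phi)$, and start a new pass. Otherwise end the audit and record $h_t=h$.

2. **Label.** Draw one labeled example $x$. With all functions evaluated at $x$, replace $V$ and $\Theta$ by
$$V'=V+\omega ff^\top,\qquad\Theta'=\Theta+\omega\,(y-\hat q)f^\top V'^{-1}.$$

The output is $h_t$ for a uniformly random $t$. If the total number of repairs reaches $600\kappa/\tau^2$, the algorithm instead stops with an arbitrary hypothesis.

There are thus polynomially many passes and queries. Each test is an efficiently computable function of $x$ and the value that $f(x)$ had when the test was built. So $f(x)$ can be evaluated in polynomial time by replaying the repairs.

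### 4.4 What the unlabeled data achieves

For the analysis, put
$$q=\Theta^*f,\qquad\Delta=\Theta-\Theta^*,\qquad\Phi=\mathrm{tr}(\Delta V\Delta^\top).$$
Call $(\Theta,V)$ *sound* if $\Phi\le\beta^2$. In that case Cauchy–Schwarz gives $|q_j-\hat q_j|\le s$ everywhere.

Since $y-q=(y-\Theta^*A)+\Theta^*(A-f)$, every function $\phi$ satisfies
$$|\mathbf E[\phi\,(y_j-q_j)]|\le\nu\|\phi\|_\infty+10\|r(\phi)\|.\tag{2}$$

The next lemma is the only place where linear separability is used. The argument of Section 4.1 does not apply directly, because the points far from the hyperplane between two classes might all belong to a third class. We instead reweight by the unknown function $1/q_i$. The kernel searches over all candidates for this function at once.

**LEMMA 6.** *Suppose that $(\Theta,V)$ is sound, $\mathbf E\|A-f\|^2\le100\kappa$, and $\Pr[R_{ij}]>\epsilon/K^2$. Then with probability $1-\delta'$ some separation test has $\|r(\phi)\|>\tau$, provided $n_1,n_2\ge\mathrm{poly}(d,k,K,1/\epsilon,\log\frac1{\delta'})$.*

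PROOF. Put $\mu=\epsilon/(4K^2(d+1))$ and $\gamma=\eta\mu/80$. We take $p$ large enough that $\nu\le\eta\mu/4$, and we take $\tau^2<\gamma^4/(200\kappa)$.

Choose an affine function that is positive on class $i$ and negative on class $j$. Since $X$ is finite, we may perturb it so that it vanishes nowhere on $X$. With probability $1-\delta'/2$, enough of the $n_1$ points fall in $R_{ij}$ and Lemma 11 succeeds for the distribution conditioned on $R_{ij}$. There is then a unit vector $w$ such that $\ell(x)=\langle w,\tilde x\rangle\in[-1,1]$ satisfies
$$\ell\ge0\text{ on class }i,\qquad\ell\le0\text{ on class }j,\qquad\mathbf E[\ell^2]\ge\mu.$$
By exchanging $i$ with $j$ and negating $w$ if necessary, we may assume $\mathbf E[\ell]\le0$.

We first exhibit a function with a large residual. On $R_{ij}$ we have $q_i\ge\hat q_i-s>\eta$. Let $\phi^*=(\ell-\ell^2)/q_i$ there, and $\phi^*=0$ elsewhere. Then $\|\phi^*\|_\infty\le2/\eta$. Moreover $\phi^*y_i\ge0$ everywhere, whereas
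$$\mathbf E[\phi^*q_i]=\mathbf E[\ell]-\mathbf E[\ell^2]\le-\mu.$$
By (2), $\mu\le2\nu/\eta+10\|r(\phi^*)\|$. Hence $\|r(\phi^*)\|\ge\mu/20$.

Next we express $\phi^*$ through the kernel. Let $\Delta_i$ be row $i$ of $\Delta$, and put $v=V^{1/2}\Delta_i^\top/\beta$. Soundness gives $\|v\|\le1$. On $R_{ij}$ we have $q_i=\hat q_i(1-\langle F,v\rangle)$, so
$$\frac1{q_i}=\frac1{\hat q_i}\sum_{n\ge0}\langle F,v\rangle^n.$$
In the Hilbert space of tensor sequences, define
$$\Psi(x)=\frac{\eta}{2\hat q_i(x)}\,(\tilde x\oplus\tilde x^{\otimes2})\otimes\bigoplus_{n\ge0}(\sqrt2F(x))^{\otimes n},$$
$$W=\frac2\eta\,\big(w\oplus(-w^{\otimes2})\big)\otimes\bigoplus_{n\ge0}(v/\sqrt2)^{\otimes n},$$
with $\Psi=0$ outside $R_{ij}$. Summing geometric series gives
$$\langle\Psi(x),\Psi(x')\rangle=\mathcal K_i(x,x'),\qquad\langle W,\Psi(x)\rangle=\phi^*(x),\qquad\|W\|\le4/\eta.$$
It follows that $\|\mathbf E[\Psi\otimes(A-f)]\|\ge\|r(\phi^*)\|/\|W\|\ge\gamma$.

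Finally, let $Y(x_0)=\|r(\mathcal K_i(x_0,\cdot))\|^2$. Expanding the square of the last norm,
$$\gamma^2\le\mathbf E_{x_0}\big\langle(A-f)(x_0),\,r(\mathcal K_i(x_0,\cdot))\big\rangle\le\sqrt{100\kappa\,\mathbf E[Y]}.$$
So $\mathbf E[Y]\ge\gamma^4/(100\kappa)$. Also $Y\le100\kappa$ always, because $|\mathcal K_i|\le1$. Therefore $Y\ge\gamma^4/(200\kappa)>\tau^2$ with probability at least $\gamma^4/(20000\kappa^2)$. One of the $n_2$ points $x_0$ has this property with probability $1-\delta'/2$. □

We say that a *mishap* occurs if some estimate has $\|\hat r-r\|>\tau/4$, or if an audit ends with $(\Theta,V)$ sound and some $\Pr[R_{ij}]>\epsilon/K^2$.

**LEMMA 7.** *The probability of any mishap is at most $0.01$. Until one occurs, $\mathbf E\|f\|^2\le400\kappa$, the limit on repairs is not reached, and every audit ends with $\|r(\phi)\|\le\tau$ for all regression tests $\phi$.*

PROOF. A repair based on an accurate estimate has $\|r\|\ge\tau/2$. It changes $\mathbf E\|A-f\|^2$ by
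$$-2\langle r,\hat r\rangle+\mathbf E[\phi^2]\,\|\hat r\|^2\le\|\hat r-r\|^2-\|r\|^2\le-3\tau^2/16.$$
This potential starts at no more than $100\kappa$. So before the first mishap it stays at most $100\kappa$, there are at most $534\kappa/\tau^2$ repairs, and $\mathbf E\|f\|^2\le400\kappa$. In a pass with no repair, every test has $\|r\|\le3\tau/4+\tau/4$.

Given a history with no mishap, each estimate has mean squared error at most $\sigma^2+400\kappa/n_3$. The number of estimates is bounded by a polynomial that does not depend on $\sigma$ or $n_3$. By Markov's inequality, we can make the probability that the first mishap is of the first kind at most $0.005$.

If $(\Theta,V)$ is sound and some $R_{ij}$ is too heavy, then by Lemma 6 the pass contains a test with $\|r\|>\tau$, except with probability $\delta'$. An accurate estimate for this test forces a repair. Take $\delta'$ to be $0.005$ divided by the maximum number of passes. □

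### 4.5 What the labeled data achieves

We now show that a round with large error increases $\log\det V$ substantially, and that the same quantity controls the growth of $\Phi$. The expected increase of $\log\det V$ in a label step is
$$\Gamma=\mathbf E[\log(1+a)].$$

**LEMMA 8.** *Suppose that an audit has just ended, no mishap has occurred, and $(\Theta,V)$ is sound. Let $\Phi'$ be the value of $\Phi$ after the label step. Then:*

(i) $err(h)\le5\epsilon+72K^2\beta^2\,\Gamma$;

(ii) $\mathbf E[\Phi']\le\Phi+2\Gamma+1/m$;

(iii) $\mathbf E[\omega ff^\top]\preceq\frac1\epsilon\mathbf E[AA^\top]+\frac1{mp}I$.

PROOF. At a regular point, no class $j\ne h$ is present, since otherwise $h$ would be present too. So $q_j\le3s+\eta$ for each such $j$, and
$$\sum_{j\ne h}q_j\le u\quad\text{at regular points.}\tag{3}$$

(i) The sets $R_{ij}$ have total mass at most $\epsilon$, and $\Pr[\|f\|>B]\le\epsilon$ by Markov's inequality. By (2) and (3), the mistakes at regular points with $u\le1$ have mass
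$$\sum_j\mathbf E[b_jy_j]\le\sum_j\mathbf E[b_jq_j]+K(\nu+10\tau)\le\mathbf E\big[u\cdot1[\text{regular},\,u\le1]\big]+\epsilon.$$
Thus $err(h)\le3\epsilon+\mathbf E[\min(u,1)\cdot1[\text{regular}]]$.

At a regular point with $u\ge2\epsilon$ we have $s\ge u/(6K)$, and so $a=s^2/(\beta^2u)\ge u/(36K^2\beta^2)$. Since $\log(1+\theta)\ge\theta/2$ for $\theta\in[0,1]$, every regular point satisfies
$$\min(u,1)\le2\epsilon+72K^2\beta^2\log(1+a).$$
This proves (i).

(ii) We have $\Delta f=\hat q-q$, and the Sherman–Morrison formula gives $\omega f^\top V'^{-1}f=g$. Expanding the update,
$$\Phi'-\Phi=\omega\big[\|\hat q-q\|^2+2\langle y-\hat q,\hat q-q\rangle+g\|y-\hat q\|^2\big].$$
Because $y$ is an indicator vector, $\|y-\hat q\|^2=2\langle\mathbf 1-\hat q,y\rangle-1+\|\hat q\|^2$, where $\mathbf 1$ is the all-ones vector. So $\Phi'-\Phi=Z(y)$ for the affine function
$$Z(v)=\omega\Big[\|\hat q-q\|^2+2\langle v-\hat q,\hat q-q\rangle+g\big(2\langle\mathbf 1-\hat q,v\rangle-1+\|\hat q\|^2\big)\Big].$$

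We first evaluate $Z$ at $q$. At regular points, (3) gives
$$2\langle\mathbf 1,q\rangle-1-\|q\|^2\le2\sum_{j\ne h}q_j-(1-q_h)^2\le2u.$$
At all other points $\omega=0$. Hence
$$Z(q)=\omega\Big[(g-1)\|\hat q-q\|^2+g\big(2\langle\mathbf 1,q\rangle-1-\|q\|^2\big)\Big]\le2g\le2\log(1+a).$$

It remains to compare $Z(y)$ with $Z(q)$. Their difference is $\sum_j\psi_j(y_j-q_j)$, where
$$\psi_j=2\omega\,\Delta_jf+2\omega g\,(1-\Theta_jf).$$
Since $V\succeq LI$, soundness gives $\|\Delta\|_F\le\beta/\sqrt L=O(1)$, and so also $\|\Theta\|_F=O(1)$. Therefore $\|\psi_j\|_\infty=O(B/\epsilon)$. Moreover, $\psi_j$ is a linear combination of regression tests whose coefficients have total absolute value $O(\sqrt p\,B/\epsilon)$. By (2) and the linearity of $r$,
$$\mathbf E[Z(y)-Z(q)]\le O(KB/\epsilon)\,(\nu+\sqrt p\,\tau).$$
This is at most $1/m$ if $p$, and then $1/\tau$, is large enough.

(iii) Let $N=\mathbf E[\omega(A-f)f^\top]$. Each column of $N$ has norm at most $B\tau/\epsilon$, so $\|N\|_{op}\le\sqrt pB\tau/\epsilon\le1/(2mp)$ for small enough $\tau$. Writing $A=f+(A-f)$ and using $\omega\le1/\epsilon$, we get
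$$\mathbf E[\omega ff^\top]+N+N^\top\preceq\mathbf E[\omega AA^\top]\preceq\tfrac1\epsilon\mathbf E[AA^\top].\qquad\square$$

PROOF OF THEOREM 3. Call round $t$ *normal* if $(\Theta,V)$ was sound at the start of rounds $1,\dots,t$ and no mishap has occurred by the end of audit $t$. The normal rounds form an initial segment. Whether a round is normal is determined before its labeled example is drawn, so we may sum Lemma 8 over the normal rounds in expectation.

Let $\bar V$ and $\bar\Phi$ be the values after the last normal round, or the initial values if there is none. By (iii),
$$\mathbf E[\bar V/L]\preceq(1+1/p)\,(I+\rho\,\mathbf E[AA^\top]).$$
Concavity of $\log\det$, Lemma 4 and our assumption on the $\lambda_i$ then give
$$\mathbf E\sum_{t\text{ normal}}\Gamma_t=\mathbf E\log\det(\bar V/L)\le1+100k\log(1+\rho)+100\rho\,c_0\epsilon^2/K^2.$$
Now $\rho\le20600K^2L/\epsilon^2$. So the last term is at most $L/2$ if $c_0$ is small, and the first two sum to at most $L/2$ if $C$ is large. Therefore
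$$\mathbf E\sum_{t\text{ normal}}\Gamma_t\le L.\tag{4}$$
This bound depends on neither $d$ nor $p$.

Initially $\Phi=L\|\Theta^*\|_F^2\le100L$. By (ii) and (4), $\mathbf E[\bar\Phi]\le103L$, so $\Pr[\bar\Phi>\beta^2]\le0.01$. If some round is not normal, then either $\bar\Phi>\beta^2$ or a mishap occurred. Hence all rounds are normal with probability at least $0.98$.

By (i) and (4),
$$\mathbf E\sum_{t\text{ normal}}err(h_t)\le5\epsilon m+72K^2\beta^2L\le77\epsilon m.$$
So the probability that the chosen round is normal and has error above $7700\epsilon$ is at most $0.01$. Adding the losses from Lemmas 4 and 5, one run on real data has error at most $7700\epsilon$ with probability at least $0.9$. It uses $m=O(K^2L^2/\epsilon)$ labels.

Finally, replace $\epsilon$ by $\epsilon/30800$, adjusting $c_0$ accordingly, and make $O(\log\frac1\delta)$ independent runs. With probability $1-\delta/2$, some run has error at most $\epsilon/4$. Output the hypothesis that does best on $O(\frac1\epsilon\log\frac1\delta)$ fresh labeled examples. By Chernoff bounds, its error is at most $\epsilon$ with overall probability $1-\delta$. □

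Because $m$ does not depend on $d$, we can also guess the labels without affecting the exponent of $d$.

**COROLLARY 9.** *If $K=2$ and $D$ has $k$ states, then $O((k+\log\frac1\delta)/\epsilon)$ labels suffice to learn to error $\epsilon$ with probability $1-\delta$, in time $2^{\tilde O(k^2/\epsilon)}\,\mathrm{poly}(d,\log\frac1\delta)$.*

PROOF. Draw $m$ unlabeled points, and run the algorithm of Section 4.3 with each of their $2^m$ labelings. One labeling is correct. After $O(\log\frac1\delta)$ repetitions, the list of all outputs contains a hypothesis of error $O(\epsilon)$ with probability $1-\delta/2$. Apply Theorem 2 and rescale $\epsilon$. □

## 5. RELATED MODELS

### 5.1 Other Relaxations of Independence

The closest efficient algorithms are those of [Balcan and Blum 2010] and [Blum and Mansour 2017], each of which needs only one label. The latter replaces independence by *weak dependence*, for homogeneous separators with an inverse-polynomial margin and data centered at the origin. The *expansion* condition of [Balcan et al. 2004] is weaker still, but the accompanying algorithm needs learners that work from positive data alone.

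These conditions require a class to be well connected by pairs. In our setting every class may fall into many disconnected pieces. On the other hand, we need identically generated views and decaying $\lambda_i$, so our theorem does not subsume these results.

### 5.2 Connections to Multi-View and Contrastive Learning

The statistical value of a shared hidden state is well understood [Ando and Zhang 2007; Arora et al. 2019; Lee et al. 2021; Tosh et al. 2021]. The map $\alpha$ is the spectral embedding studied by [HaoChen et al. 2021]. To give low classification error, these analyses need a sufficiently expressive class of representations and the ability to minimize a loss over it. Linear canonical correlation analysis is efficient, but its guarantees are relative to the best linear predictor in squared loss [Kakade and Foster 2007]. The efficient algorithm of [Shen 2025] addresses a different problem, learning a linear representation from distance comparisons under a margin condition.

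We know of no earlier algorithm for arbitrary $k$-state distributions that learns linear separators in time $\mathrm{poly}(d,k)$ from a number of labels independent of $d$.

### 5.3 Relationship to Known Techniques

The repair step and its potential function come from [Trevisan et al. 2009] and multicalibration [Hébert-Johnson et al. 2018]. Replacing $y$ by $q$ in the analysis follows the idea of outcome indistinguishability [Dwork et al. 2021].

The label step is online ridge regression with confidence ellipsoids [Abbasi-Yadkori et al. 2011]. It uses variance weights as in [Zhou et al. 2021] and a large ridge as in [Whitehouse et al. 2023]. The geometric-series kernel is from [Shalev-Shwartz et al. 2011], and the use of Forster transforms in place of a margin follows [Diakonikolas et al. 2021].

The new ingredients are the simulation of an oracle for $A$ from unlabeled pairs, and the use of rough confidence intervals to direct repairs that consume no labels (Lemma 6).

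## 6. CONCLUSIONS

Efficient co-training of linear separators does not require the label to be the only thing the views have in common. They may share any hidden state whose canonical correlations decay, even one that cannot itself be learned. The cost of the dimension is then paid entirely in unlabeled data and polynomial time.

### 6.1 Open Problems

We do not know whether $\tilde O(k/\epsilon)$ labels suffice in fully polynomial time. Our extra factor of $k$ comes from requiring confidence intervals that hold for every later embedding. It would also be interesting to output a hypothesis that is itself a linear separator, and to handle targets with small but nonzero unlabeled error rate.

## A. STANDARD RESULTS

We use Theorem 1.5 of [Diakonikolas et al. 2023], with accuracy parameter $1/2$.

**THEOREM 10.** *There is a randomized strongly polynomial algorithm that, given a finite set $S\subset R^n\setminus\{0\}$, with high probability returns one of the following: a proper subspace $U$ with $|S\cap U|>|S|\dim(U)/n$, or an invertible matrix $M$ with*
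$$\frac1{2n}I\preceq\frac1{|S|}\sum_{x\in S}\frac{(Mx)(Mx)^\top}{\|Mx\|^2}\preceq\frac3{2n}I.$$

The output can be checked, so the failure probability can be reduced by repetition. Repeated points can be handled by rescaling them to be distinct.

**LEMMA 11.** *Given $\mathrm{poly}(d,\log\frac1\delta)$ points from a distribution $P$ on $X$, we can in polynomial time compute a map $x\mapsto\tilde x$ with $\|\tilde x\|\le1$ such that the following holds with probability $1-\delta$. For every affine function $\ell_0$ that vanishes nowhere on $X$, there is a unit vector $w$ with $\langle w,\tilde x\rangle\,\ell_0(x)\ge0$ for all $x$ and*
$$\mathbf E_P\langle w,\tilde x\rangle^2\ge\frac1{4(d+1)}.$$

PROOF. Let $\bar x=(x,1)$, and let $S$ be the sample of points $\bar x$. Apply Theorem 10, recursing into any subspace that it returns. This ends with a subspace $U\ne0$ containing at least a $\dim(U)/(d+1)$ fraction of $S$, and an invertible map $M:U\to R^{\dim U}$ satisfying the matrix inequality on $S\cap U$.

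Put $\tilde x=M\bar x/\|M\bar x\|$ if $\bar x\in U$, and $\tilde x=0$ otherwise. For every unit $w$, the sample mean of $\langle w,\tilde x\rangle^2$ is at least $1/(2(d+1))$.

As $U$, $M$, $w$ and $\theta\ge0$ vary, each set $\{x:\langle w,\tilde x\rangle^2>\theta\}$ is defined by two quadratic inequalities, so these sets form a class of VC-dimension $O(d^2)$. Uniform convergence to within $1/(4(d+1))$, integrated over $\theta\in[0,1]$, gives the stated bound for every unit $w$.

Finally, $\ell_0$ is a linear function of $\bar x$. It is nonzero on $U$ because $U$ contains a sample point. So on $U$ it is a positive multiple of $\langle w,M\bar x\rangle$ for some unit $w$. □

## B. ADDITIONAL PROOFS

PROOF OF LEMMA 5. Fix the other inputs of the procedure, so that each query is a function of the earlier answers. For queries $\phi_1,\dots,\phi_t$, let
$$G_{ij}=\mathbf E[\phi_i(x_1)\phi_j(x_2)]+\sigma^2\,1[i=j].$$

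Suppose first that the queries are fixed in advance. By (1), the $p$ coordinates of the answers $o_1,\dots,o_t$ form independent centered Gaussian vectors with covariance $G/p$. So, given the earlier answers,
$$o_t\sim N\Big(\sum_{i<t}c_io_i,\ \frac vpI\Big),\qquad c=G_{<t,<t}^{-1}\,G_{<t,t},\qquad v=G_{tt}-G_{t,<t}\,c.\tag{5}$$
The same formula holds for adaptive queries, because the likelihood of $\Xi$ given a transcript does not depend on how the queries were chosen.

At step $t$, the simulator estimates each entry of $G$ to within $\xi$ from fresh unlabeled pairs, and samples from (5) using the estimates. Since $G\succeq\sigma^2I$, we have $v\ge\sigma^2$ and $\|G_{<t,<t}^{-1}\|_{op}\le\sigma^{-2}$. The entries of $G$ are at most $2$ in absolute value. So for $\xi\le\sigma^2/(2Q)$, the errors in $c$ and $v$ are at most $\xi\cdot\mathrm{poly}(Q/\sigma)$.

For the ideal oracle, $\|o_i\|\le(\mathbf E\|A\|^2)^{1/2}+\sigma\|\zeta_i\|$. By Markov's inequality, all answers have norm $O(\sqrt\kappa+\sqrt Q)$ except with probability $0.001$. On such transcripts, the true and simulated Gaussians at step $t$ are within total variation distance $\xi\cdot\mathrm{poly}(Q,p,\kappa,1/\sigma)$.

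Choose $\xi$ to make this distance at most $0.001/Q$. By Hoeffding bounds, polynomially many pairs give accuracy $\xi$ at each step except with probability $0.001/Q$. Coupling the two processes step by step, their transcripts differ with probability less than $0.01$. □
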